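# No Cost-Recovering, Revenue-Adequate Payment Rule Guarantees an Approximately Efficient Equilibrium in Economic Dispatch with Convex Bids

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wholesale electricity markets choose the dispatch that is optimal for the submitted bids. Locational marginal pricing (LMP) honors every bid and runs no deficit, but it need not have an efficient Nash equilibrium. The Power Network Second Price (PNSP) mechanism of Tang and Jain has one, but it can run a deficit. We show that in double-sided markets with convex bids at nonnegative prices, no payment rule has the merits of both, even approximately and even under complete information. Consider the rules that honor every bid and never run a deficit. The largest fraction of the optimal welfare that such a rule can guarantee in its best pure equilibrium, over all line capacities and participants, is 1 on one node, 1/2 on two nodes, and 0 on every connected network with three or more nodes. On a family of meshed networks, the fraction is exponentially small in the number $N$ of participants even for coarse correlated equilibria. If a deficit is allowed and $N\ge3$, the worst-case deficit needed for an efficient pure equilibrium is exactly $N-1$ times the optimal welfare, and PNSP meets this bound. Last, adding a fixed charge to the bids, which makes them nonconvex, restores an efficient equilibrium with no deficit.

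## I. Introduction

An Independent System Operator (ISO) has two decisions to make once generators and consumers have bid. It must choose quantities, which it does by maximizing the declared gains from trade subject to the network constraints. It must also choose payments. Two requirements on payments are standard. *Cost recovery* says that no generator is paid less than he asked and no consumer pays more than he offered. *Revenue adequacy* says that the ISO does not lose money. With convex bids, LMP meets both [2].

Tang and Jain [1] showed that strategic bidding under LMP can have no equilibrium, or very inefficient ones. They kept the bids and the dispatch rule, changed the payments, and obtained the PNSP mechanism, which has an efficient equilibrium. They closed by noting that PNSP can run a deficit when consumers also bid, and left this difficulty open. We ask whether any payment rule removes it.

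The classical impossibility theorem of Myerson and Satterthwaite [3] does not answer this question, because it rests on private information. So do the minimum budgets for dominant-strategy trade in networks found by Yenmez [4]. For Nash equilibria under complete information, the known results are encouraging. Rasouli and Teneketzis [5] obtain efficiency and budget balance in an electricity pool by redesigning the messages and the allocation rule. LMP itself has an efficient equilibrium under inelastic demand when every generator has a competitor at his node [1], [6].

Efficiency bounds for networked markets, such as [7], [8], concern a particular pricing rule and a particular parametric family of bids. Johari and Tsitsiklis [9] prove a limit for a whole class of mechanisms, but with scalar bids and a single clearing price. We allow arbitrary convex bids and arbitrary nonlinear, discriminatory payments. Our negative results therefore cover LMP with any redistribution of the congestion rent and pay-as-bid. They also cover the core-selecting rules of Karaca and Kamgarpour [10] when bids are required to be convex.

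Our examples build on two known effects. Oren [11] observed that generators can capture the congestion rent by relieving the congestion; see also [12], [13]. Sellers of complementary goods can destroy most of the surplus by each adding a markup [14]. We show that under every cost-recovering rule, several participants can each capture the *same* rent. An equilibrium must then pay that rent several times, although the network earns it once.

Our main results, all for the double-sided market with DC power flow, are the following.

1. With convex bids, cost recovery and revenue adequacy, the best possible welfare guarantee for the best pure equilibrium is 1 on one node, 1/2 on two nodes, and 0 on every larger connected network (Theorems 1 and 3).
2. Under the same requirements, on certain meshed networks with linear costs and valuations, every coarse correlated equilibrium has an exponentially small fraction of the optimal welfare (Theorem 2).
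3. With convex bids, cost recovery and $N\ge3$ participants, PNSP has the smallest possible worst-case deficit at an efficient pure equilibrium (Theorem 4).
4. If bids may include a fixed charge, pay-as-bid has an efficient equilibrium on every network (Theorem 5). This last result adapts an argument of Bernheim and Whinston [15].

The positive results use a simple tie-breaking rule that depends only on the bids. The negative results hold for every tie-breaking rule.

## II. Economic Dispatch and Payment Rules

### A. The Economic Dispatch Problem

We use the double-sided model of [1]. The network is connected and has $I$ nodes. Line $ij$ has admittance $Y_{ij}>0$ and capacity $C_{ij}\in(0,\infty]$. It carries the flow $Y_{ij}(\theta_i-\theta_j)$, where $\theta$ is the vector of phase angles.

There are $N$ participants, each located at one node. Participant $k$ has a quantity $z_k\ge0$, written $x_k$ for a generator and $y_k$ for a consumer. A generator has a convex cost $c_k$ and a consumer has a concave valuation $v_k$. These functions are continuous and nondecreasing on $\mathbb R_+$ and vanish at $0$. Put $V_k=-c_k$ for a generator and $V_k=v_k$ for a consumer.

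A dispatch $z$ is *feasible* if its net injections are carried by flows within the line capacities and every $x_k\le Q$. Its *welfare* is
$$W(z)=\sum_k V_k(z_k).$$
The constant $Q$ only keeps the dispatch bounded under arbitrary bids. We assume that $W$ has a maximizer $z^*$ when this limit is omitted, that $Q$ exceeds the total generation in $z^*$, and that $W^*=W(z^*)>0$. An infinite line capacity can be replaced by any number above $NQ$. A *market* consists of all these data.

### B. Bids and Mechanisms

A *convex bid* is a message that determines a curve $b_k$ with the properties required of $c_k$ or $v_k$. The message may contain any other information. The bid space is arbitrary, except that it contains the three-dimensional bids $(p,s,q)$ of [1]. These have slope $p\ge0$ up to quantity $s$ and slope $q\ge0$ beyond it, with $q\ge p$ for a generator and $q\le p$ for a consumer. To *bid the price $p$* is to submit the linear curve with slope $p$.

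Put $B_k=-b_k$ for a generator and $B_k=b_k$ for a consumer. A *mechanism* chooses a feasible maximizer $z$ of the declared welfare
$$B(z)=\sum_kB_k(z_k)$$
and a payment $w_k$, possibly negative, to each participant. His payoff is $u_k=V_k(z_k)+w_k$. The *deficit* is $\Delta=\sum_kw_k$, so
$$\sum_ku_k=W(z)+\Delta. \tag{1}$$

**Definition.** A mechanism is *cost-recovering* if $B_k(z_k)+w_k\ge0$ for every $k$ and every bid profile. It is *revenue adequate* if $\Delta\le0$ for every bid profile. It is *admissible* if it has both properties.

In the negative results the mechanism may be tailored to the market, including the true costs and valuations. In the positive results it may not, and ties are broken by choosing the vector of breakpoints $(s_k)$ whenever that vector is an optimal dispatch.

## III. Game-Theoretic Analysis

A *pure equilibrium* is a bid profile at which no participant gains by changing his bid. It is *efficient* if its welfare is $W^*$. A *coarse correlated equilibrium* is a distribution over bid profiles at which no participant gains in expectation by switching to a fixed bid; the relevant expectations are assumed to exist. Mixed and correlated equilibria are special cases.

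Whatever the payment rule, the dispatch problem has Lagrange multipliers, since its constraints are linear and some feasible dispatch is strictly positive. Fix a bid profile with dispatch $z$. Let $\lambda_k$ be the LMP at the node of participant $k$, and let $f_l$ denote the flow on line $l$. The optimality conditions give two facts.

**(P1)** The quantity $z_k$ is optimal for the curve $b_k$ at the price $\lambda_k$. Hence, when a participant's quantity is moved from any level toward $z_k$, his term in $B$ changes at least as favorably as if he traded at the price $\lambda_k$. For example, a generator below $z_k$ supplies more at a marginal bid of at most $\lambda_k$. Also, $\lambda_k\ge0$ for every consumer.

**(P2)** There are line multipliers $\mu_l$ such that, for every balanced vector of quantities,
$$\sum_{\text{consumers}}\lambda_ky_k-\sum_{\text{generators}}\lambda_kx_k=\sum_l\mu_lf_l. \tag{2}$$
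Here $\mu_l>0$ only if $f_l$ is at its upper limit at $z$, and $\mu_l<0$ only if it is at its lower limit. Thus $z$ maximizes (2) over feasible dispatches. The maximum is the *congestion rent*, and it is nonnegative.

We write $\tilde z$ for the dispatch after a unilateral deviation. The first lemma says that an equilibrium must leave each participant at least what LMP would give him.

**Lemma 1.** *Consider a cost-recovering mechanism and a bid profile with dispatch $z$ and prices $\lambda$. Let $0\le s\le z_k$.*

*(a) Suppose $k$ switches to a curve with slope $p$ on $[0,s]$, where $p<\lambda_k$ if he is a generator and $p>\lambda_k$ if he is a consumer. Then $\tilde z_k\ge s$.*

*(b) If the profile is a pure equilibrium, then $u_k\ge0$. Moreover, $u_k\ge\lambda_ks-c_k(s)$ for a generator and $u_k\ge v_k(s)-\lambda_ks$ for a consumer.*

*Proof.* (a) If $\tilde z_k<s$, take a small step from $\tilde z$ toward $z$. By (P2), the step does not decrease (2). By (P1) and the strict inequality on $p$, the new declared welfare increases by strictly more than (2) does. This contradicts the optimality of $\tilde z$.

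(b) Let a generator bid $(p,s,q)$ with $q$ at least the largest slope of $c_k$ on $[0,Q]$. By cost recovery, he earns at least $ps-c_k(s)$ whenever $\tilde z_k\ge s$. Likewise, a consumer who bids $(p,s,0)$ earns at least $v_k(s)-ps$ whenever $\tilde z_k\ge s$. Taking $s=0$ gives $u_k\ge0$. This also proves the claim for a generator with $\lambda_k\le0$. In the other cases, apply (a) and let $p\to\lambda_k$. ∎

The deviation with $s=0$ also shows that expected payoffs are nonnegative in a coarse correlated equilibrium.

## IV. Strategic Behavior under Any Payment Rule

### A. Pure Equilibria

**Theorem 1.** *Fix a connected network with its admittances, and let $\eta>0$. There are line capacities and at most four participants such that every pure equilibrium of every admissible mechanism with convex bids satisfies*
$$W\le\eta W^*\quad\text{if }I\ge3,\qquad\qquad W\le(\tfrac12+\eta)W^*\quad\text{if }I=2.$$

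The proof consists of three examples. Each contains a trade with a large volume and a thin margin. That trade can occur only if the prices are nearly competitive, and at such prices the participants can together secure more than the market produces.

The thin margin is a version of the equal-revenue curve from monopoly pricing. Let $\varepsilon=10^{-3}$, $T\ge2$, and
$$\varphi(t)=\varepsilon\ln(1+t)-\varepsilon t/T.$$
This function is concave, $|\varphi'|\le\varepsilon$, and its maximum $\Phi=\varphi(T-1)$ tends to infinity with $T$. Since $\varphi'(t)\le\varepsilon/t$ and $\varepsilon\ln(1/\varepsilon)<0.007$,
$$\varphi(\varepsilon t)\ge\varphi(t)-0.007. \tag{3}$$

**Example 1 (networks with a cycle).** Take a line $ij$ on a cycle and a third node $m$ on that cycle. Let $h$ be the vector of angles when one unit is injected at $i$ and withdrawn at $j$. The component of $m$ after deleting $i$ and $j$ is adjacent to both, so the maximum principle gives $h_i>h_m>h_j$. By symmetry of the network Laplacian, a balanced injection vector $P$ causes the flow $Y_{ij}\,h\cdot P$ from $i$ to $j$.

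Place a generator $G$ at $m$, a consumer $H$ at $j$, and a consumer $L$ at $i$. Give line $ij$ the capacity $Y_{ij}(h_m-h_j)$ and leave the other lines unlimited. Put $\kappa=(h_i-h_m)/(h_m-h_j)$ and $t=\kappa y_L$. The network constraints are
$$x=y_H+y_L,\qquad f:=y_H-t\in[-1,1].$$
Let
$$c_G(x)=2\kappa x,\qquad v_H(y)=(2\kappa+1)y,\qquad v_L(y)=\kappa y+\varphi(\kappa y).$$
Then $W=f+\varphi(t)$ and $W^*=1+\Phi$.

Suppose a pure equilibrium has $t\ge10$. By (2), $\lambda_H=\lambda_G+\mu$ and $\lambda_L=\lambda_G-\kappa\mu$ for some $\mu$. Put
$$a=\lambda_G-2\kappa,\qquad e=2\kappa+1-\lambda_H,\qquad U=u_G+u_H.$$
Then $\mu=1-a-e$. Lemma 1 gives $u_G\ge a^+x$ and $u_H\ge e^+y_H$. Since $y_H\ge t-1\ge t/2$,
$$(\lambda_L-\kappa)y_L=a(y_L+t)+et\le2U.$$
Lemma 1 with $s=\varepsilon y_L$, together with (3), now gives $u_L\ge\varphi(t)-0.007-2\varepsilon U$. By (1), $U\le1.007+2\varepsilon U$, so $U<1.02$. Since $x\ge y_H\ge9$, we get $a+e\le U/9$, and hence $\mu>1/2$.

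We next show that both $G$ and $H$ can capture the rent.

- Let $G$ bid a price $p<\lambda_H$. If $\tilde x<1$, then $\tilde y_H<y_H$ and $\tilde f<1$. Raising $x$ and $y_H$ together is feasible and increases the declared welfare. So $\tilde x\ge1$, and $u_G\ge\lambda_H-2\kappa$.
- Let $H$ bid a price $p>\lambda_G$; note that $\lambda_G>\lambda_L\ge0$. If $\tilde y_H<1$, then $\tilde f<1$, and either $\tilde x<x$ or $\tilde y_L>y_L$. By (P1), more power can be delivered to $H$, from $G$ or from $L$, at a declared marginal cost of at most $\lambda_G$. So $\tilde y_H\ge1$, and $u_H\ge2\kappa+1-\lambda_G$.

Adding the two bounds gives $U\ge1+\mu>3/2$, a contradiction. Thus every pure equilibrium has $t<10$ and $W<1.01$.

**Example 2 (trees with at least three nodes).** The tree contains a path 1–2–3, which is the network of [1, Example 2]. Give line 1–2 capacity $1$ and line 2–3 capacity $3$. Place generators $1$ and $2$, both with zero cost, at nodes 1 and 2. At node 3 place a consumer $H$ with $v_H(y)=y$ and a generator $L$ with $c_L(x)=x-\varphi(x)$. Write $t=x_L$. Then
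$$x_1\le1,\qquad x_1+x_2\le3,\qquad W=x_1+x_2+\varphi(t),\qquad W^*=3+\Phi.$$

Suppose a pure equilibrium has $t\ge2000$. Let $\lambda$ be the price at node 3, and put $U=u_1+u_2+u_H$. Since $y\ge t$, Lemma 1 gives $(1-\lambda)t\le U$. With $s=\varepsilon t$ it then gives $u_L\ge\varphi(t)-0.007-\varepsilon U$. By (1),
$$U<3.02. \tag{4}$$

Using left derivatives of the equilibrium bids, define
$$r_1=\min\{1,b_1'(\tfrac12)\},\qquad r_2=\min\{1,b_2'(2)\},\qquad r_L=\min\{1,b_L'(t/2)\}.$$
If $H$ bids a price above $b_1'(\frac12)$, he receives at least $\frac12$, since otherwise raising $x_1$ and $y$ together would improve the dispatch. The same argument applies to the other two generators. Therefore
$$u_H\ge\tfrac12(1-r_1),\qquad u_H\ge2(1-r_2),\qquad u_H\ge\tfrac t2(1-r_L). \tag{5}$$
The last bound and (4) give $r_L>0.996$.

When generator 1 or 2 deviates, additional imports into node 3 have a declared marginal value of at least $r_L$. Indeed, if $\tilde y<y$, then $H$ values them at no less than $\lambda\ge r_L$. Otherwise $\tilde x_L\ge t-3>t/2$, and backing down $L$ saves at least $r_L$. This gives three more deviations.

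- If generator 2 bids a price below $r_L$, he sells at least $2$. Otherwise line 2–3 has spare capacity.
- If generator 2 bids a price below $\min\{r_L,r_1\}$, he sells at least $\frac52$. Otherwise line 2–3 has spare capacity, or $\tilde x_1>\frac12$ and he can displace generator 1.
- If generator 1 bids a price below $\min\{r_L,r_2\}$, he sells $1$. Otherwise line 2–3 has spare capacity, or $\tilde x_2>2$ and he can displace generator 2.

All three numbers $r_1,r_2,r_L$ lie in $[0,1]$, so
$$u_2\ge2r_L,\qquad u_2\ge\tfrac52r_Lr_1,\qquad u_1\ge r_Lr_2.$$
Average the two bounds on $u_2$ with weights $0.9$ and $0.1$, and average the first two bounds in (5) equally. Then
$$U\ge r_L\Big[r_2+\Big(1.8+\frac{r_1}4\Big)+\frac{1-r_1}4+(1-r_2)\Big]=3.05\,r_L>3.03.$$
This contradicts (4). Thus every pure equilibrium has $t<2000$ and $W<3.01$.

**Example 3 (two nodes).** The line has capacity $1$, and $f$ is the flow from node 1 to node 2. Node 1 has a generator $G$ with cost $x$ and a consumer $L$ with valuation $y+\varphi(y)$. Node 2 has a consumer $H$ with valuation $2y$ and a generator $K$ with cost $2x-\varphi(x)$. Then
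$$W=f+\varphi(y_L)+\varphi(x_K),\qquad W^*=1+2\Phi.$$

Suppose a pure equilibrium has $y_L,x_K\ge10$. Put $a=\lambda_G-1$, $e=2-\lambda_H$ and $U=u_G+u_H$. We have $x_G\ge y_L-1\ge y_L/2$ and $y_H\ge x_K-1\ge x_K/2$. As in Example 1, Lemma 1 gives
$$u_L\ge\varphi(y_L)-0.007-2\varepsilon u_G,\qquad u_K\ge\varphi(x_K)-0.007-2\varepsilon u_H.$$
By (1), $U<1.02$. Since $a+e\le U/9$, we get $\lambda_H-\lambda_G>1/2$, and so $f=1$.

Let $G$ bid a price below $\lambda_H$. If $\tilde x_G<1$, then $\tilde f<f$, so $\tilde y_H<y_H$ or $\tilde x_K>x_K$. In either case more exports from $G$ would improve the dispatch. Hence $u_G\ge\lambda_H-1$. Symmetrically, $u_H\ge2-\lambda_G$. Then $U>3/2$, a contradiction. Thus every pure equilibrium has $\min\{y_L,x_K\}<10$ and $W<1.01+\Phi$.

*Proof of Theorem 1.* A connected network with $I\ge3$ either has a cycle or is a tree. Apply Example 1, 2 or 3 as appropriate and let $T\to\infty$. ∎

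The ratios in these examples converge only logarithmically in $T$. Exact efficiency fails much sooner: Example 1 has no efficient pure equilibrium once $T\ge11$.

### B. Mixed and Correlated Equilibria

One might hope that randomized bidding or a small subsidy would remove the difficulty. Chaining copies of Example 1 shows that in general neither does.

**Theorem 2.** *For every integer $J\ge1$ there is a market with $N=25J+1$ participants, linear costs and valuations, and $W^*=2^{J+1}-1$, in which every coarse correlated equilibrium of every cost-recovering mechanism with convex bids satisfies*
$$\mathbb E\,W\le4+\mathbb E\,\Delta.$$
*In particular, if the mechanism is admissible, then $\mathbb E\,W=O(2^{-N/25})\,W^*$.*

*Proof.* Put $n=25J-1$, $r=24J$ and $C_k=64^{nk}$.

*Step 1: the market.* The nodes are $a_0,\dots,a_{n+1}$ and $o_1,\dots,o_n$. For $1\le k\le n$, the nodes $a_k,a_{k-1},o_k$ form a triangle. One more line joins $a_{n+1}$ to $a_n$. All admittances equal $1$. The only generator is at $a_{n+1}$. Consumer $0$ is at $a_0$, and consumer $k\ge1$ is at $o_k$.

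Write $D_k=y_0+\dots+y_k$. Put $f_k=D_{k-1}-y_k$ for $1\le k\le n$, and $f_{n+1}=D_n=x$. The flow from $o_k$ to $a_{k-1}$ is $f_k/3$. Give that line capacity $C_k/3$, give line $a_{n+1}a_n$ capacity $C_{n+1}$, and leave the other lines unlimited. The network constraints are $|f_k|\le C_k$ for $1\le k\le n+1$.

Let $R_k=2^{k-r}$ for $r\le k\le n+1$ and $R_k=0$ for $k<r$. Put $m_k=R_k/C_k$. The generator has unit cost $1$, and consumer $k$ has unit value
$$\nu_k=1+\sum_{l>k}m_l-m_k.$$
Then $W=\sum_km_kf_k$. The identities
$$D_{k-1}=\tfrac12(D_k+f_k),\qquad y_k=\tfrac12(D_k-f_k) \tag{6}$$
show, by downward induction, that setting every $f_k=C_k$ gives $D_k\ge C_{k+1}$ and $y_k\ge0$. Hence $W^*=\sum_kR_k=2^{J+1}-1$.

Define the direction $d^j$ by $d^j_0=2^{1-j}$, $d^j_k=2^{k-j}$ for $1\le k<j$, and $d^j_k=0$ for $k\ge j$. Its entries sum to $1$. Adding $d^j$ to the consumptions leaves $f_1,\dots,f_{j-1}$ unchanged and adds $1$ to each of $f_j,\dots,f_{n+1}$. In particular, $\sum_kd^j_k\nu_k\ge1+m_j$. Downward induction in (6) also shows that every feasible dispatch satisfies
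$$|y_k-d^j_kD_{j-1}|\le C_{j-1}\qquad(k<j). \tag{7}$$

Now fix a bid profile. Let $\mu_l$ be the multiplier of $f_l$ and let $\alpha_{n+1}$ be the generator's price. Put $\alpha_k=\alpha_{n+1}+\sum_{l>k}\mu_l$. By (2), $\lambda_0=\alpha_0$ and $\lambda_k=\alpha_k-\mu_k$ for $k\ge1$. It follows that
$$\sum_kd^j_k\lambda_k=\alpha_{j-1},\qquad\lambda_j=2\alpha_j-\alpha_{j-1}, \tag{8}$$
and that, for every balanced vector of quantities,
$$\alpha_{n+1}x-\sum_{k>j}\lambda_ky_k=\alpha_jD_j-\sum_{l>j}\mu_lf_l. \tag{9}$$

*Step 2: two families of deviations.* Fix $j$ with $r\le j\le n$. We consider the following unilateral deviations.

- *First family.* The generator bids the price $1+m_j/6$, or a consumer $k<j$ bids the price $\nu_k-m_j/6$.
- *Second family.* A consumer $i<j$ bids the price $\nu_i-m_j/(2d^j_i)$.

All these prices are positive, and each deviation earns a nonnegative payoff against every profile. Let $\mathcal E_j$ be the set of profiles with $D_j\ge8^nC_j$. We claim that at every profile in $\mathcal E_j$, the payoffs from all these deviations sum to at least $jR_j/3$.

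Fix such a profile. By (7), applied with $j+1$,
$$y_k\ge(4^n-1)C_j\ge2nC_j\qquad(k\le j).$$

Suppose first that $\lambda_k<\nu_k-m_j/6$ for some $k<j$. By Lemma 1(a), the first deviation of consumer $k$ earns at least $2nC_j\cdot m_j/6=nR_j/3$.

Suppose next that $\alpha_j>1+m_j/6$, and let the generator deviate. If $\tilde x<2nC_j$, then $\tilde y_k<y_k$ for $k\le j$ and $\tilde f_l<C_l$ for $l>j$. Supplying more along $d^{j+1}$ is then feasible, and it improves the dispatch by (P1) and (8). So $\tilde x\ge2nC_j$, and the generator earns at least $nR_j/3$.

In the remaining case, $\alpha_j\le1+m_j/6$ and $\lambda_k\ge\nu_k-m_j/6$ for all $k<j$. By (8), $\alpha_{j-1}\ge1+5m_j/6$ and $\lambda_j<\alpha_j$. Let any consumer $i<j$ make his second deviation, and suppose that $\tilde D_{j-1}<C_j$. Then $\tilde f_j<C_j$ and $\tilde y_k<y_k$ for all $k<j$. By (P1), additional consumption along $d^j$ has a declared marginal value of at least
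$$1+m_j-\frac{m_j}6-\frac{m_j}2>\alpha_j.$$
This consumption can be supplied at a declared marginal cost of at most $\alpha_j$, as follows.

- If $\tilde D_j\ge D_j$, then $\tilde y_j>y_j$. Take the power from consumer $j$. The flows $f_l$ with $l>j$ do not change, and the marginal cost is at most $\lambda_j<\alpha_j$.
- If $\tilde D_j<D_j$, move the generator and the consumers $k>j$ in the direction $(z-\tilde z)/(D_j-\tilde D_j)$. This supplies one unit per unit step. Each $f_l$ with $l>j$ moves toward its value at $z$, so it stays feasible. By (P2), $\mu_l(f_l-\tilde f_l)\ge0$. By (P1) and (9), the marginal cost is at most $\alpha_j$.

Both cases contradict the optimality of $\tilde z$. So $\tilde D_{j-1}\ge C_j$, and (7) gives $\tilde y_i\ge\frac23d^j_iC_j$. Each of the $j$ consumers therefore earns at least $R_j/3$ from his second deviation. This proves the claim.

*Step 3: the equilibrium inequalities.* Consider a coarse correlated equilibrium, and put $U=\mathbb E\sum_ku_k$. Expected payoffs are nonnegative. The deviations in Step 2 do not depend on the profile, and each participant has at most two of them. Hence
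$$\frac{jR_j}3\Pr(\mathcal E_j)\le2U.$$
Outside $\mathcal E_j$ we have $f_{j+1}\le D_j<8^{-n}C_{j+1}$. Since $R_r=1$ and $R_{j+1}=2R_j$,
$$\mathbb E\,W\le1+\sum_{j=r}^nR_{j+1}\big(\Pr(\mathcal E_j)+8^{-n}\big)\le2+\frac{12J}{r}\,U=2+\frac U2.$$
By (1), $U=\mathbb E\,W+\mathbb E\,\Delta$, and the theorem follows. ∎

## V. Good Equilibria on One or Two Nodes

We now show that Theorem 1 is sharp. The following bid profile is used here and in the next two sections.

Let $\pi$ be a vector of LMPs for the true costs and valuations at $z^*$. Let $p_k$ be the positive part of the price at the node of $k$. The *competitive profile* consists of the linear bids $(p_k,z_k^*,p_k)$. Only an idle generator can face a negative price, so (P1) and (P2) give the following at this profile. The quantity $z_k^*$ maximizes $V_k-B_k$, with a value $S_k\ge0$. The dispatch $z^*$ maximizes $B$, with a value $R\ge0$. Thus
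$$W^*=R+\sum_kS_k. \tag{10}$$

For $I\le2$, consider the following mechanism with three-dimensional bids. All quantities are settled at LMPs, chosen arbitrarily if they are not unique. If the two nodes have different prices, the congestion rent is assigned as follows:

1. to the generator at the exporting node, if that node has exactly one generator;
2. otherwise, to the consumer at the importing node, if that node has exactly one consumer;
3. otherwise, to the ISO.

This amounts to awarding a financial transmission right [12], [13]. The mechanism is admissible and does not use the true costs or valuations.

**Theorem 3.** *In every one-node market this mechanism has an efficient pure equilibrium. In every two-node market it has a pure equilibrium with $W\ge W^*/2$.*

*Proof.* In any admissible mechanism,
$$-B_k(z_k)\le w_k\le\sum_{l\ne k}B_l(z_l). \tag{11}$$
Hence a participant who deviates from the competitive profile earns at most
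$$S_k+B(\tilde z), \tag{12}$$
where $B$ is computed from the competitive bids. If $I=1$, or if the nodal prices $\pi_1$ and $\pi_2$ are equal, then $B\equiv0$. By (11), everyone earns $S_k$ at the competitive profile. By (12), it is an efficient equilibrium.

Now let $\pi_1<\pi_2$. The line carries its capacity $C$ from node 1 to node 2. Node 1 has an active generator, so $\pi_1\ge0$. Writing $f$ for the flow, we have $B=(\pi_2-\pi_1)f$ and $R=(\pi_2-\pi_1)C$.

*Case 1: node 1 has at least two generators, or node 2 has at least two consumers.* At the competitive profile, the active linear bids force the LMPs to equal $\pi$. The recipient of the rent, if there is one, earns $S_k+R$ and cannot gain, by (12).

Every other participant earns $S_k$. By (12), he cannot gain from a deviation with $\tilde f\le0$. If $\tilde f>0$, he receives no rent, so it suffices to show that his price does not improve.

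- If he is a generator at node 2, some consumer there is served. The price is therefore $\pi_2$.
- If he is a consumer at node 1, some generator there is active. The price is therefore at least $\pi_1$.
- If he is a consumer at node 2, another consumer there bids $\pi_2$. The price is therefore at least $\pi_2$.
- If he is a generator at node 1, another generator there bids $\pi_1$. At a higher price, that generator would produce $Q>C$ and no consumer at node 1 would be served. This is infeasible.

So the competitive profile is an efficient equilibrium.

*Case 2: node 1 has a single generator $G$ and node 2 has a single consumer $H$.* We construct two equilibria.

For the first, let $\hat y_k\le y_k^*$ maximize $v_k(y)-\pi_2y$ for each consumer $k$ at node 1, and let him bid $(\pi_2,\hat y_k,0)$. Let $G$ bid $(\pi_2,\hat x,\pi_2)$, where $\hat x=C+\sum_k\hat y_k\le x_G^*$. Participants at node 2 keep their competitive bids. The declared welfare is never positive and is zero at the breakpoints. So the breakpoints are dispatched, and by (11) everyone trades at the price $\pi_2$.

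Each participant other than $G$ has his best quantity at that price. By (11), no deviation gives him better terms. Also by (11), a deviation by $G$ earns at most
$$\pi_2\min\{\tilde x_G,\hat x\}-c_G(\tilde x_G).$$
This is largest at $\tilde x_G=\hat x$, because $c_G$ is nondecreasing and has slope at most $\pi_1$ below $x_G^*$. The profile is therefore an equilibrium. Since $G$ earns at least $(\pi_2-\pi_1)\hat x\ge R$, its welfare is at least $R+\sum_{k\text{ at node }2}S_k$.

For the second, let $\hat x_k\le x_k^*$ maximize $\pi_1x-c_k(x)$ for each generator $k$ at node 2. Put $\hat y=C+\sum_k\hat x_k\le y_H^*$, and let $q\ge\pi_2$ be the left derivative of $v_H$ at $\hat y$. These generators bid $(\pi_1,\hat x_k,q)$, and $H$ bids $(\pi_1,\hat y,\pi_1)$. Participants at node 1 keep their competitive bids. Now everyone trades at $\pi_1$, and as before nobody other than $H$ can gain. By (11), a deviation by $H$ earns at most
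$$v_H(\tilde y_H)-\pi_1\tilde y_H-(q-\pi_1)(\tilde y_H-\hat y)^+,$$
which is largest at $\hat y$. This equilibrium has welfare at least $R+\sum_{k\text{ at node }1}S_k$.

By (10), the two welfares sum to at least $W^*$. ∎

## VI. The Deficit of the Power Network Second Price Mechanism

In the double-sided market, the PNSP mechanism of [1] uses three-dimensional bids and the payments
$$w_k=\sum_{l\ne k}B_l(z_l)-\max\{B(\bar z):\bar z\text{ feasible},\ \bar z_k=0\}.$$
It is cost-recovering. We show that its worst-case deficit at an efficient equilibrium cannot be improved.

**Theorem 4.** *(a) In every market, PNSP has an efficient pure equilibrium with $\Delta\le(N-1)W^*$.*

*(b) For every $N\ge3$ and $\beta<N-1$, there is a market with $N$ participants in which every efficient pure equilibrium of every cost-recovering mechanism with convex bids has $\Delta>\beta W^*$.*

Part (a) is the existence argument of [1] together with a count of the payments. The new part is (b).

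*Proof.* (a) Take the competitive profile, and let $R_{-k}\ge0$ be the maximum in the payment formula. Whatever $k$ bids, his payoff is
$$(V_k-B_k)(\tilde z_k)+B(\tilde z)-R_{-k}\le S_k+R-R_{-k},$$
where $B_k$ and $B$ are the competitive curves. Equality holds at the competitive bid, so the profile is an efficient equilibrium. By (1) and (10), $\Delta\le(N-1)R\le(N-1)W^*$.

(b) Put $n=N-1$. We choose small positive numbers $\eta,\gamma,\delta<1/2$, in this order.

*The network.* The generator is at a hub $0$, and consumer $k$ is at node $k$ for $1\le k\le n$. One more node $o$ has no participant. Unlimited lines join the hub to each of $1,\dots,n$ with admittance $1$, and to $o$ with admittance $\gamma$. Lines of admittance $1$ form the path $n,o,1,2,\dots,n-1$. The line from $o$ to $1$ has capacity $\gamma$, and we call its flow $f$. The other lines of the path have capacity $\delta$, and we call them *thin*.

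Let $z^*$ be the dispatch given by the angles $\theta_0=0$, $\theta_o=\theta_n=-1$ and $\theta_1=\dots=\theta_{n-1}=-1-\gamma$. It has $f=\gamma$, no flow on the thin lines, and $1\le y_k^*\le2$.

Any balanced vector of quantities with no flow on the thin lines is a multiple of $z^*$. So every feasible dispatch is within $O(\delta)$ of such a multiple. Given $\eta$ and $\gamma$, we can therefore choose $\delta$ so that, at every feasible dispatch,
$$\text{the numbers }z_k/z_k^*\ (0\le k\le n)\text{ and }f/\gamma\text{ differ pairwise by at most }\eta. \tag{13}$$

Write $f=\sum_{k=1}^nh_ky_k$. The coefficients depend only on the admittances, and $|h_k|\le1$. The difference $h_1-h_n$ is the flow from $o$ to $1$ when one unit is sent from node $n$ to node $1$. As $\gamma\to0$ it tends to a positive limit, because at $\gamma=0$ the path $n,o,1$ is a series connection between the source and the sink.

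*The participants.* The generator has unit cost $g=3N+1/\gamma$. Consumer $k$ has the valuation
$$v_k(y)=\nu_ky+\eta\big(y_k^*-|y-y_k^*|\big),\qquad\nu_k=g+h_k/\gamma\ge3N.$$
The linear terms contribute $f/\gamma$ to the welfare. So $z^*$ is the unique efficient dispatch, and $1\le W^*\le1+2N\eta$. By (13), the second term of $v_k$ is nonnegative at every feasible dispatch.

*The rent is almost $1$.* Consider an efficient pure equilibrium and put $U=\sum_ku_k$. We show that $U\ge(1-\eta)^2N$, so we may assume $U\le N$. Only the line from $o$ to $1$ is at its limit. Hence $\lambda_k=\lambda_0+\rho h_k/\gamma$, where $\rho\ge0$ is the congestion rent. Put
$$\ell_0=(\lambda_0-g)x^*,\qquad\ell_k=(\nu_k-\lambda_k)y_k^*\quad(k\ge1).$$
Then $\sum_k\ell_k=1-\rho$, and $u_k\ge\ell_k^+$ by Lemma 1. If $\rho<1$, it follows that $\sum_k|\ell_k|\le2N$, and so
$$(1-\rho)\frac{h_1-h_n}\gamma=\frac{\ell_1}{y_1^*}-\frac{\ell_n}{y_n^*}\le2N.$$
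For small enough $\gamma$, we therefore have $\rho\ge1-\eta$.

*Everyone can capture the rent.* Let $0\le m<\ell_k+\rho$ with $m\le2N$. Let $k$ bid the price $g+m/x^*$ if he is the generator, and the price $\nu_k-m/y_k^*>0$ if he is a consumer.

Suppose $\tilde z_k<(1-\eta)z_k^*$. By (13), every quantity is then below its value in $z^*$, and $\tilde f<\gamma$. A small step in the direction $z^*$ is feasible, since it does not change the flows on the thin lines. By (P1), the step raises the declared welfare at a rate of at least $\rho+\ell_k-m>0$. This is impossible. So $\tilde z_k\ge(1-\eta)z_k^*$, and $u_k\ge(1-\eta)m$.

Since $u_k\le N$ and $\eta<1/2$, the choice $m=2N$ cannot be available. Thus $\ell_k+\rho\le2N$, and $u_k\ge(1-\eta)(\ell_k+\rho)$ for every $k$. Summing gives
$$U\ge(1-\eta)\big(1+(N-1)\rho\big)\ge(1-\eta)^2N.$$
By (1),
$$\frac\Delta{W^*}\ge\frac{(1-\eta)^2N}{1+2N\eta}-1,$$
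which exceeds $\beta$ for small $\eta$. ∎

## VII. An Extension of the Bid Format

With a convex bid, a participant can ask for a share of the rent only by changing his marginal prices. A fixed charge lets him ask for it separately.

Let each bid be $(F_k,p_k,s_k,q_k)$ with $F_k\ge0$, and write $F(A)=\sum_{k\in A}F_k$. The ISO chooses a set $A$ of accepted bids and a feasible dispatch supported on $A$, so as to maximize $B(z)-F(A)$. It accepts everyone at the quantities $(s_k)$ whenever that is optimal. An accepted participant is paid as bid, $w_k=F_k-B_k(z_k)$, and the others are paid nothing. Every bid is honored. There is no deficit, because accepting nobody is always possible.

**Theorem 5.** *In every market, pay-as-bid with fixed charges has an efficient pure equilibrium.*

The proof applies the profit-target construction of [15] to the congestion rent.

*Proof.* Use the curves of the competitive profile. Let $R(A)$ be the maximum of $B$ over feasible dispatches supported on $A$. Among the vectors $F\ge0$ that satisfy
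$$R-\sum_kF_k\ge R(A)-F(A)\qquad\text{for all }A, \tag{14}$$
choose one with the largest sum. Such a vector exists, since $F=0$ satisfies (14) and the constraint for $A=\emptyset$ bounds $F$. By (14), the ISO accepts everyone and dispatches $z^*$. Participant $k$ earns $S_k+F_k$.

By maximality, for each $k$ the inequality (14) is tight for some set $A$ that does not contain $k$. So after any deviation by $k$, the ISO's optimal value is at least $R-\sum_lF_l$. Evaluated at the original bids, the new outcome has at most that value. Hence, if $k$ is accepted, he is paid at most $F_k-B_k(\tilde z_k)$, where $F_k$ and $B_k$ refer to his original bid. He then earns at most $S_k+F_k$. If he is rejected, he earns $0$. ∎

This mechanism has costs of its own. The ISO must solve a mixed-integer program, part or all of the congestion rent goes to the bidders, and inefficient equilibria may remain.

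## VIII. Conclusion

The deficit of the PNSP mechanism cannot be removed by a better choice of payments. With convex bids and a dispatch that is optimal for those bids, cost recovery and revenue adequacy rule out any positive welfare guarantee for pure equilibria on every connected network with at least three nodes. On suitable meshed networks, even coarse correlated equilibria retain only an exponentially small fraction of the welfare. An efficient equilibrium can be restored by a subsidy, for which PNSP is optimal in the worst case when $N\ge3$, or by allowing fixed charges in the bids.

These are worst-case results for markets in which consumers also bid strategically, and our examples use quantities of very different sizes. They do not estimate the losses in any actual market. It remains open how large the unavoidable loss is when the participants are of comparable size, and whether mixed equilibria admit a constant guarantee on radial networks.
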